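# SUM-UP ROUNDING WITH A BOUNDED NUMBER OF ADMISSIBLE SETS: TIGHT BOUNDS AND A TWO-LEVEL SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed-integer optimal control with vanishing constraints, sum-up rounding selects one of $M$ modes on each grid interval from a set of admissible ones. Its worst-case error, in units of the mesh size, is known to be of order $\log M$ if this set is always the same, and of order $M$ if it is arbitrary. We determine the error when the admissible sets come from a family of $m$ sets and may alternate arbitrarily often. For fixed $m$ and $M\to\infty$, the worst case over all such families, grids, and relaxed controls is $(1+o(1))(\ln M)^m/(2^{m-1}m!)$. For an individual family the error is $\mathcal O((\ln M)^d)$, where $d\le m$ is a combinatorial depth. This order is attained if every nonempty cell of the family's Venn diagram contains polynomially many modes. Logarithmically many sets suffice to force a polynomial error. The additional logarithms are avoidable. We give a causal two-level scheme with error at most $\ln M+m^3$, which is optimal among deterministic causal schemes up to an additive term depending only on $m$.

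**Key words.** Mixed-Integer Optimal Control, Sum-Up Rounding, Vanishing Constraints, Carpool Problem, Approximation Theory

**AMS subject classifications.** 49M25, 68W27, 90C11, 93C30

## 1. Introduction

We study the rounding step in the solution of mixed-integer optimal control problems whose path constraints depend on the discrete control. Let $\Omega=\{1,\dots,M\}$ index the values of this control, called *modes*. Partial outer convexification and relaxation lead to

$$
\text{(RC-VC)}\qquad\left\{\begin{array}{lll}
\min\limits_{x,\alpha}& g_0(x(T))\\
\text{s.t.}&\dot x(t)=\sum_{i\in\Omega}\alpha_i(t)f_i(x(t)),\quad x(0)=x^0&\text{a.e. }t\in[0,T]\\
&0\le\alpha_i(t)\,C_i(x(t))&\text{a.e. }t\in[0,T],\ i\in\Omega\\
&\alpha(t)\ge0,\quad\sum_{i\in\Omega}\alpha_i(t)=1&\text{a.e. }t\in[0,T].
\end{array}\right.
$$

A binary control $\omega$ is obtained from $\alpha$ by rounding on a grid of mesh size $\bar\Delta$. Under regularity assumptions, the resulting state error is bounded by a multiple of $\max_t\|\int_0^t(\alpha-\omega)\|_\infty$, see [7, 11].

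To respect the vanishing constraints $0\le\alpha_iC_i$, Kirches, Lenders, and Manns [7] restrict sum-up rounding on each interval to the modes that $\alpha$ uses there. They call the rule SUR-SOS-VC. Without the restriction, they obtain the tight error bound $(\frac12+\dots+\frac1M)\bar\Delta$. With it, they obtain a bound of order $M\bar\Delta$ and an instance of the same order.

That instance cycles through $M-1$ different sets of admissible modes. In a control model, however, one constraint often disables a whole group of modes, for example all those in which a given valve is open. There may then be many modes but only two or three admissible sets. We ask how large the rounding error can be if the admissible sets are few, while the number of changes between them is unlimited.

The two extreme cases are well understood. The linear bound of [7] was made asymptotically tight in [10]. In scheduling, the unrestricted and restricted rounding tasks are known as the chairman assignment problem and the carpool problem [1, 5]. Coppersmith et al. [4] proved that the greedy rule is optimal among deterministic online rules for both, with constants $\frac12+\dots+\frac1M$ and $(M-1)/2$. If the whole relaxed control is known in advance, error $\bar\Delta$ can be achieved on equidistant grids, and on arbitrary grids in the unrestricted case; see [3, 9] and the references there.

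The closest intermediate results that we know concern admissible sets with two elements and equal shares. Fiat et al. [6] restrict the pairs to the edges of a graph and show that the best deterministic error is half the maximum degree. Bansal et al. [2] prove the bound $\mathcal O(\min\{N^{1/3},M\})$ for the greedy rule after $N$ steps. We are not aware of earlier work on the greedy rule for a few large sets.

**Contributions.** Let the admissible sets belong to a family with at most $m$ members. Errors are measured in units of $\bar\Delta$, in the worst case over grids and relaxed controls.

- *Lower bounds:* In Section 3 we show that each additional set can cost a logarithmic factor. With $\lfloor\frac16\ln M\rfloor\ge1$ sets, the worst-case error is at least $\frac12M^{1/9}$.
- *The exponent of a family:* In Section 4 we bound the error by the expected number of growth steps of a random set. For fixed $m$ this gives $\mathcal O((\ln M)^d)$, where $d$ is the depth of Definition 2.3. The order is tight whenever all nonempty Venn cells have size at least a fixed positive power of $M$.
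- *The leading constant:* In Section 5 we prove that, for fixed $m$, the worst family has error asymptotic to $(\ln M)^m/(2^{m-1}m!)$. The case $m=1$ is the known logarithmic bound.
- *Rounding schemes:* In Section 6 we give a causal scheme with error at most $\ln M+m^3$ that needs no advance knowledge of the family. Thus the optimality of the greedy rule in the two extreme cases fails for every fixed $m\ge2$ and large $M$.

Section 7 contains examples, among them a single scalar constraint that causes an error of order $(\ln M)^2$. Section 8 lists open questions.

**Notation.** We write $\mathbf 1^j$ for the $j$-th unit vector, $\phi(S):=\sum_{i\in S}\phi_i$, $H_k:=\sum_{i=1}^k1/i$, and $\ln^+:=\max\{0,\ln\}$. A *family* $\mathcal A$ is a collection of nonempty subsets of $\Omega$, and $V$ denotes its union. It is *connected* if its intersection graph is connected. Its *trace* $\mathcal A|_W$ consists of the nonempty sets $F\cap W$ with $F\in\mathcal A$.

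## 2. The Discretized Problem

This section fixes the quantities to be estimated and describes the rounding rule without reference to a grid. Let $0=t_0<\dots<t_N=T$, $\Delta_n:=t_n-t_{n-1}$, and $\bar\Delta:=\max_n\Delta_n$. Let $\alpha_n$ be the mean of $\alpha$ over $(t_{n-1},t_n)$. The *admissible set* of that interval is $\mathcal F_n:=\{i:\alpha_{n,i}>0\}$.

**Definition 2.1 (Sum-Up Rounding with Vanishing Constraints [7]).** Starting from $\phi_0=0$, let

$$
\text{(SUR-SOS-VC)}\qquad \gamma_n:=\phi_{n-1}+\Delta_n\alpha_n,\qquad j_n\in\operatorname*{argmax}_{i\in\mathcal F_n}\gamma_{n,i},\qquad\phi_n:=\gamma_n-\Delta_n\mathbf 1^{j_n},
$$

and set $\omega:=\mathbf 1^{j_n}$ on the $n$-th interval.

The *control deviation* $\phi_n$ equals $\int_0^{t_n}(\alpha-\omega)$. Each component of $\int_0^t(\alpha-\omega)$ is monotone between grid points, so it suffices to bound the vectors $\phi_n$.

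**Definition 2.2 (Worst-Case Errors).** For a family $\mathcal A$, let $\operatorname{err}^\pm(\mathcal A)$ be the supremum of $\pm\phi_{n,i}/\bar\Delta$ over all $n$ and $i$, all grids, all relaxed controls whose admissible sets belong to $\mathcal A$, and all ways of breaking ties. Put

$$
\operatorname{err}(\mathcal A):=\max\{\operatorname{err}^+(\mathcal A),\operatorname{err}^-(\mathcal A)\},\qquad \operatorname{err}_m(M):=\max_{1\le|\mathcal A|\le m}\operatorname{err}(\mathcal A).
$$

**Definition 2.3 (Depth and Classes).** A sequence $F_1,\dots,F_d\in\mathcal A$ is *expanding* if each $F_r$ with $r\ge2$ meets $F_1\cup\dots\cup F_{r-1}$ without being contained in it. The *depth* $d(\mathcal A)\le|\mathcal A|$ is the largest length of an expanding sequence, with $d(\emptyset)=0$. Two modes of $V$ are in the same *class* if they belong to the same members of $\mathcal A$. The size of a smallest class is $\nu(\mathcal A)$.

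**Lemma 2.4 (Depth of Subfamilies).** *If $\mathcal A$ is connected and $\mathcal L\subseteq\mathcal A$ does not cover $V$, then $d(\mathcal L)<d(\mathcal A)$.*

*Proof.* We may assume $\mathcal L\neq\emptyset$. Let $U$ be the union of a longest expanding sequence in $\mathcal L$. Some members of $\mathcal A$ lie in $U$ and some do not. By connectedness, one of the latter meets $U$, and it extends the sequence. □

In all proofs we scale time so that $\bar\Delta=1$.

**Definition 2.5 (Transfers).** Let $j\in F\in\mathcal A$. The passage from $\phi\in\mathbb R^V$ to $\phi'\in\mathbb R^V$ is an *$(F,j)$-transfer* if $\phi'=\phi$ outside $F$, $\phi'(F)=\phi(F)$, and

$$
\phi_i\le\phi_i'\le\phi'_j+1\qquad\text{for all }i\in F\setminus\{j\}.\tag{2.1}
$$

A vector is *reachable* if it results from $0$ by finitely many transfers. For $o\in V$, let $h(\mathcal A,o)$ be the supremum of $\phi_o$ over reachable $\phi$.

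**Lemma 2.6 (Transfers Describe Rounding).** *Every control deviation of (SUR-SOS-VC) with admissible sets in $\mathcal A$ is reachable. Conversely, every reachable vector is a limit of such deviations, obtained on equidistant grids and without ties. In particular, $\operatorname{err}^+(\mathcal A)=\max_oh(\mathcal A,o)$.*

*Proof.* For $i\in\mathcal F_n\setminus\{j_n\}$ we have $\phi_{n-1,i}\le\phi_{n,i}=\gamma_{n,i}\le\gamma_{n,j_n}\le\phi_{n,j_n}+1$. So each rounding step is a transfer.

Conversely, let $0=\phi_0,\dots,\phi_N$ be linked by $(F_n,j_n)$-transfers. Cutting the segment of a transfer into equal pieces preserves (2.1). We may therefore assume that entry $j_n$ decreases by at most one in step $n$. Then $\alpha_n:=\phi_n-\phi_{n-1}+\mathbf 1^{j_n}$ is a probability vector supported in $F_n$. With $\Delta_n=1$, the vector $\gamma_n=\phi_n+\mathbf 1^{j_n}$ takes its maximum over $F_n$ at $j_n$.

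To obtain exact supports and remove ties, let $\tilde\alpha_n$ mix $\mathbf 1^{j_n}$ with the uniform distribution on $F_n$, giving the latter weight $1/(4N)$. Under the same decisions $j_n$, all deviations of $\tilde\alpha$ are at most $\frac14$ in absolute value, so $j_n$ is the unique maximizer of $\tilde\gamma_n$. For fixed decisions, $\gamma_n$ is affine in the relaxed control. Hence for $0<\eta<1$ the control $(1-\eta)\alpha+\eta\tilde\alpha$ has admissible sets $F_n$ and forces the decisions $j_n$. Let $\eta\to0$. □

*Remark 2.7.* All upper bounds below remain valid if $\mathcal F_n$ is taken to be any member of $\mathcal A$ that contains the support of $\alpha_n$. This matters when the relaxed control vanishes on modes that the constraints permit.

## 3. Constructing Large Control Deviations

In this section we prove the following bounds. By Lemma 2.6, they hold on equidistant grids and for every way of breaking ties.

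**Theorem 3.1 (Lower Bounds).**

1. *A family $\mathcal A$ with at most $m$ members and depth $d\ge1$ satisfies*
$$
\operatorname{err}^+(\mathcal A)\ge\frac{4^{-m(d-1)}}{d!}\Big(\ln\frac{\nu(\mathcal A)+1}2\Big)^d .
$$
2. *For all integers $m,M\ge1$ and $b\ge2$, with $\vartheta:=\frac12(1-\frac1b)^3$,*
$$
\operatorname{err}_m(M)\ge\frac{\vartheta^{m-1}}{m!}\Big(\ln^+\frac M{9\,b^{m-1}}\Big)^m .
$$

The construction is recursive. A subfamily that can raise one deviation far above the others is used repeatedly to move deviation out of its own union. One of the depleted modes is then abandoned, which raises the mean of the remaining ones. A related recursion appears in the amplification lemma of Kuszmaul and Westover [8] for a different game. We first show that abandoned modes do no harm, although they remain admissible.

**Definition 3.2 (Attainable Vectors).** Let $W\subseteq V$. A vector $\phi\in\mathbb R^W$ is *attainable* if for every $\varepsilon>0$ there is a reachable $\psi\in\mathbb R^V$ with $\psi_i\ge\phi_i-\varepsilon$ for all $i\in W$.

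Limits and restrictions of attainable vectors are attainable.

**Lemma 3.3 (Operations on Attainable Vectors).**

1. *Transfers for $\mathcal A|_W$ preserve attainability. Hence $h(\mathcal A,o)\ge h(\mathcal A|_W,o)$ for $o\in W$.*
2. *If $\mathcal G\subseteq\mathcal A|_W$ is connected, then replacing the entries on the union of $\mathcal G$ by their mean preserves attainability.*
3. *We have $h(\{F\},o)\ge H_{|F|}-1$ for $o\in F$.*

*Proof.* 1. Let $\phi\to\phi'$ be an $(F\cap W,j)$-transfer. Transfers commute with adding a constant vector. So it suffices to lead any $\psi\in\mathbb R^V$ with $\psi\ge\phi$ on $W$ to a vector that dominates $\phi'$ on $W$.

Call $\max\{0,\phi_i'-\psi_i\}$ the deficit of $i\in(F\cap W)\setminus\{j\}$. Let $D$ be the total deficit and $\lambda:=\phi_j'+1$. Initially $D\le\phi_j-\phi'_j\le\psi_j-\phi_j'$.

While $D>0$ and a largest entry $\psi_k$ in $F$ exceeds $\lambda$, lower it by $\min\{1,\psi_k-\lambda,D\}$ and use this amount to reduce deficits. The recipients stay at most $\lambda$ by (2.1), so this is an $(F,k)$-transfer. It creates no deficit and preserves $D\le\psi_j-\phi'_j$. The loop ends after finitely many steps.

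If a deficit remains, all entries in $F$ are at most $\lambda$. Let mode $j$ pay the remaining deficits. Its entry stays at least $\phi'_j=\lambda-1$, so this is a transfer too.

2\. Let $\mu$ be the mean over one set $F\in\mathcal G$. Lower a largest entry $\phi_k$ in $F$ by $\min\{1,\phi_k-\mu\}$, and raise entries below $\mu$ to at most $\mu$. Finitely many such transfers make the vector constant on $F$.

Now take the closure of all vectors obtained by repeated averaging over members of $\mathcal G$. It is compact and invariant under these orthogonal projections. A point of least Euclidean norm in it is thus constant on each member of $\mathcal G$, and by connectedness on their union.

3\. Suppose that the constant $\mu$ is attainable on a set of $k\ge2$ modes containing $o$. Let one mode $j\ne o$ pass $1/k$ to each of the others. This is a transfer for the trace. After dropping $j$, the constant $\mu+1/k$ is attainable on $k-1$ modes. Iterate. □

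**Lemma 3.4 (Adding One Admissible Set).** *Let $\mathcal G$ be connected with union $U$. Let $F$ be a set with $p\in F\cap U$ and $P:=F\setminus U\ne\emptyset$. Put $\mathcal A:=\mathcal G\cup\{F\}$ and $s:=|U|+|P|$. If $i\in U$, $o\in V\setminus\{i\}$, and $\mathcal A|_{V\setminus\{i\}}$ is connected, then*

$$
h(\mathcal A,o)\ge h(\mathcal A|_{V\setminus\{i\}},o)+\frac{|P|}{s(s-1)}\,h(\mathcal G,p).\tag{3.1}
$$

*Proof.* Let $z(g)$ equal $-g|P|/s$ on $U$ and $g|U|/s$ on $P$. Suppose that $z(g)$ is attainable and $0\le g<h(\mathcal G,p)$. Transfers for $\mathcal G$ raise entry $p$ by at least $g$, after which a largest entry of $F$ lies in $U$.

Let that mode pass an amount $\xi\in(0,\frac12]$ in equal parts to the modes of $P$. It loses at most $\frac12$ and no mode gains more than $\frac12$, so (2.1) holds. Averaging over $U$ then yields $z(g+\xi/|P|+\xi/|U|)$. Starting from $z(0)=0$, we conclude that $z(g)$ is attainable for every finite $g\in[0,h(\mathcal G,p)]$.

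The entries of $z(g)$ outside $i$ sum to $g|P|/s$. Dropping $i$ and averaging shows that the constant $g|P|/(s(s-1))$ is attainable on $V\setminus\{i\}$. From there, apply transfers for the trace to raise entry $o$. □

*Proof of Theorem 3.1.* 1. Fix an expanding sequence $F_1,\dots,F_d$. For $1\le n\le\nu(\mathcal A)$, choose $n$ modes from each class, and let $\mathcal G_r(n)$ be the trace of $\{F_1,\dots,F_r\}$ on the chosen modes. This family is connected and, up to renaming, independent of the choice. Put $g_r(n):=\min_oh(\mathcal G_r(n),o)$. By Lemma 3.3,

$$
\operatorname{err}^+(\mathcal A)\ge g_d(\nu(\mathcal A)),\qquad g_1(n)\ge H_n-1\ge\ln\tfrac{n+1}2 .
$$

Let $r,n\ge2$. For a given $o$, apply Lemma 3.4 with $\mathcal G=\mathcal G_{r-1}(n)$, the trace of $F_r$, and a chosen mode $i\in F_1\setminus\{o\}$. Every class is still represented after deleting $i$. Hence the remaining family is connected and has a copy of $\mathcal G_r(n-1)$ containing $o$ as a trace. Since $|P|\ge n$ and $s\le2^mn$,

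$$
g_r(n)\ge g_r(n-1)+4^{-m}g_{r-1}(n)/n .
$$

The claim follows by induction on $r$, because

$$
\sum_{k=2}^n\frac1k\Big(\ln\frac{k+1}2\Big)^{r-1}\ge\int_2^{n+1}\Big(\ln\frac y2\Big)^{r-1}\frac{\mathrm dy}y=\frac1r\Big(\ln\frac{n+1}2\Big)^r .
$$

2\. Let $\mathcal S_m(n)$ consist of the sets $\{o\}\cup P_k$, $1\le k\le m$. Here the $P_k$ are disjoint, avoid $o$, and have sizes

$$
n,\ n,\ \lfloor n/b\rfloor,\ \dots,\ \lfloor n/b^{m-2}\rfloor .
$$

For $m=1$ there is only $P_1$, of size $n$. Put $G_m(n):=h(\mathcal S_m(n),o)$. The number $s$ of modes used satisfies $s-1\le2n+n/(b-1)$. We claim that

$$
G_m(n)\ge\frac{\vartheta^{m-1}}{m!}\Big(\ln^+\frac{n+1}{e\,b^{m-1}}\Big)^m .\tag{3.2}
$$

For $m=1$ this follows from Lemma 3.3. For $m\ge2$ and $n<b$ the right-hand side is zero.

Let $m\ge2$ and $n\ge b$. Apply Lemma 3.4 with $P=P_2$ and delete a mode of $P_1$. Then apply it with the remainder of $P_1$ in the role of $P$ and delete a mode of $P_2$. Both times $p=o$, and $\mathcal G$ has a copy of $\mathcal S_{m-1}(\lfloor n/b\rfloor)$ as a trace. The resulting family has $\mathcal S_m(n-1)$ as a trace. The two coefficients in (3.1) add up to

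$$
\frac n{s(s-1)}+\frac{n-1}{(s-1)(s-2)}\ge\frac{2(n-1)}{(s-1)^2}\ge\frac\vartheta n,
$$

since $n-1\ge n(1-\frac1b)$ and $s-1\le2n/(1-\frac1b)$. Thus $G_m(n)\ge G_m(n-1)+\frac\vartheta nG_{m-1}(\lfloor n/b\rfloor)$. We sum this inequality and use $\lfloor k/b\rfloor+1\ge(k+1)/b$. Induction on $m$ gives

$$
G_m(n)\ge\frac{\vartheta^{m-1}}{(m-1)!}\int_b^{n+1}\Big(\ln^+\frac y{e\,b^{m-1}}\Big)^{m-1}\frac{\mathrm dy}y,
$$

which is (3.2). Finally choose $n=\lfloor(M-1)/3\rfloor$. Then $s\le M$ and $(n+1)/e\ge M/9$. □

**Corollary 3.5 (Logarithmically Many Sets).** *If $1\le m\le\frac16\ln M$, then $\operatorname{err}_m(M)\ge2^m$. For $m=\lfloor\frac16\ln M\rfloor$, this is at least $\frac12M^{1/9}$.*

*Proof.* For $b=9$ we have $\vartheta>\frac13$ and $\ln(M/9^m)\ge3m$. Hence $\operatorname{err}_m(M)\ge3m^m/m!\ge2^m$. Moreover, $\frac16\ln2>\frac19$. □

## 4. The Order of the Rounding Error for a Given Family

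We now show that the exponent in part 1 of Theorem 3.1 is the right one.

**Theorem 4.1 (The Depth Is the Exponent).** *For every $m$ there is a constant $C$ such that each family $\mathcal A$ with at most $m$ members and depth $d\ge1$ satisfies*

$$
\operatorname{err}^+(\mathcal A)\le C(1+\ln M)^d,\qquad\operatorname{err}^-(\mathcal A)\le C(1+\ln M)^{d-1}.
$$

*Consequently, for fixed $m$ and $\varepsilon>0$, families with $\nu(\mathcal A)\ge M^\varepsilon$ satisfy $\operatorname{err}(\mathcal A)=\Theta((\ln M)^d)$ as $M\to\infty$.*

We first bound sums of deviations by the expected number of growth steps of a random set whose size is a martingale. We then cut time into epochs in which this size is almost constant. Within an epoch, some members of $\mathcal A$ contain a fixed share of the random set. Their steps have large variance and are therefore few. The other members form a family of smaller depth, to which induction applies.

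**Definition 4.2 (Set Process).** A *set process* for $\mathcal A$ with *capacity* $K\in\mathbb N$ is an adapted sequence $(S_n)_{0\le n\le\tau}$ of subsets of $V$ on a finite filtered probability space. Here $S_0$ is deterministic, $\tau$ is a bounded stopping time, and $s_n:=|S_n|\le K$. For $n<\tau$, the history up to time $n$ selects one of the following transitions.

- A *trial* $(F,j)$, where $F\in\mathcal A$, $j\in F\setminus S_n$, and $q_n:=|S_n\cap F|\ge1$. With conditional probability $q_n/(q_n+1)$ it *succeeds* and $S_{n+1}=S_n\cup\{j\}$. Otherwise it *fails* and $S_{n+1}=S_n\setminus F$.
- An *insertion*, which adds at most one mode to $S_n$, according to any law.
- A *pause*, $S_{n+1}=S_n$.

Let $J$ count the successful trials and $I$ the insertions. Put $\kappa:=0$ if $S_0=\emptyset$ and $\kappa:=K$ otherwise, and abbreviate

$$
\ell:=1+\ln K,\qquad B:=\kappa+\ell\,\mathbb E I .
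$$

In a trial, the increment of $s_n$ has conditional mean $0$ and variance $q_n$.

**Lemma 4.3 (From Deviations to Set Processes).** *If $\phi$ is reachable and $S\subseteq V$, then $\phi(S)\le\sup\mathbb EJ$. The supremum is over set processes with capacity $M$ that start in $S$ and consist of trials only.*

*Proof.* Let transfers link $0=\phi_0,\dots,\phi_N=\phi$, and put $f(R):=\max_n\phi_n(R)\ge0$ for $R\subseteq V$. Then $f(\emptyset)=f(V)=0$.

If $f(R)>0$, consider the first $n$ with $\phi_n(R)=f(R)$. The $(F,j)$-transfer leading to $\phi_n$ increased the sum over $R$. Hence $j\notin R$ and $q:=|R\cap F|\ge1$. Summing (2.1) over $R\cap F$ gives

$$
\phi_n(R)-\phi_n(R\setminus F)\le q\big(\phi_n(R\cup\{j\})-\phi_n(R)+1\big),
$$

and therefore

$$
f(R)\le\frac q{q+1}\big(f(R\cup\{j\})+1\big)+\frac1{q+1}f(R\setminus F).\tag{4.1}
$$

Start in $S$, perform this trial whenever the current set $R$ has $f(R)>0$, and stop otherwise. The process stops almost surely, because successes have probability at least $\frac12$ and at most $M$ consecutive successes lead to $V$. By (4.1), $f(S_n)$ plus the number of successes so far is a submartingale. Truncate at a fixed time and let that time tend to infinity. □

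*Remark 4.4.* Running maxima of partial sums are a standard tool for greedy rules, see [7, Sect. 8] and [2, Lem. 3.4]. Here we keep track of the sets themselves, and not only of their sizes. Both known extreme cases follow. For $\mathcal A=\{V\}$, downward induction in (4.1) gives $f(R)\le|R|(H_{|V|}-H_{|R|})$, and hence

$$
-1\le\phi_i\le H_{|V|}-1.\tag{4.2}
$$

For arbitrary $\mathcal A$, we have $\mathbb EJ\le\frac12\mathbb E\sum q_n=\frac12\operatorname{Var}s_\tau\le\frac12|S|(M-|S|)$, which gives the constant $(M-1)/2$ of [4].

**Lemma 4.5 (Total Relative Variance).** *Every set process satisfies $\mathbb E\sum_{\text{trials}}q_n/s_n\le4B$.*

*Proof.* The function $\Psi(y):=y\ln(eK/y)$ is concave and increasing on $[0,K]$, with $\Psi(0)=0$, $\Psi(1)=\ell$, and $\Psi(K)=K$. Thus $\Psi(s_0)\le\kappa$, and an insertion raises $\Psi(s_n)$ by at most $\ell$. In a trial, $\Psi''\le-1/(2s_n)$ on $(0,s_n+1]$, so the expected decrease is at least $q_n/(4s_n)$. Now use $\Psi(s_\tau)\ge0$. □

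**Definition 4.6 (Epochs).** Let $|\mathcal A|\le m$ and $0<\delta\le1/(8m^2)$. Put $\sigma_0:=0$. While $\sigma_r<\tau$, put

$$
k_r:=s_{\sigma_r},\qquad\sigma_{r+1}:=\min\{n>\sigma_r:\ n=\tau\text{ or }|s_n-k_r|>\delta k_r\}.
$$

*Epoch* $r$ consists of the times $\sigma_r\le n<\sigma_{r+1}$ and the transitions starting at them. Epochs with $k_r=0$ contain no trials and are disregarded.

A set $F\in\mathcal A$ and its trials are *heavy* in epoch $r$ if $|S_{\sigma_r}\cap F|>4m\delta k_r$, and *light* otherwise. The light sets form a family $\mathcal L_r$ with union $U_r$. A heavy trial $(F,j)$ with $j\in U_r$ is a *seed*. Let $I_r$, $Y_r$, and $J_r$ count the insertions, heavy trials, and successful light trials of the epoch.

**Lemma 4.7 (Properties of Epochs).**

1. *We have $U_r\ne V$, and $|S_n\cap U_r|\le8m^2\delta s_n$ throughout epoch $r$.*
2. *A failed heavy trial ends its epoch. If such a final transition is treated as leaving the set unchanged, then, conditionally on the history up to $\sigma_r$, the sequence $(S_n\cap U_r)_{\sigma_r\le n\le\sigma_{r+1}}$ is a set process for $\mathcal L_r$ with capacity $K_r:=\min\{K,2k_r\}$. Its trials are the light trials. Its insertions are the original insertions and the seeds.*
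3. *We have $\mathbb E\sum_r(k_r+I_r+Y_r)\le C_\delta B$, where $C_\delta$ depends only on $\delta$.*

*Proof.* Write $k=k_r$ and $\sigma=\sigma_r$. A failure that does not end the epoch removes at most $2\delta k$ modes. A mode of $S_\sigma$ can leave the set for the first time only when some $F$ fails for the first time in the epoch. Hence, at all times $n$ of the epoch,

$$
|S_\sigma\setminus S_n|\le2m\delta k,\qquad|S_n\setminus S_\sigma|\le(2m+1)\delta k.\tag{4.3}
$$

1\. The light sets cover at most $4m^2\delta k\le k/2$ modes of $S_\sigma$, so $U_r\ne V$. By (4.3), $|S_n\cap U_r|\le7m^2\delta k$. Finally, $s_n\ge\frac78k$.

2\. By (4.3), a heavy trial has $q_n>2\delta k$, so its failure ends the epoch. Up to and including time $\sigma_{r+1}$, we have $s_n\le k+\lfloor\delta k\rfloor+1\le2k$. Light sets lie in $U_r$, so intersecting with $U_r$ preserves their trials. Under the stated convention, a seed adds at most one mode to $S_n\cap U_r$, and any other heavy trial is a pause.

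3\. Heavy trials have $q_n/s_n\ge\delta$. Lemma 4.5 gives $\mathbb E\sum Y_r\le4B/\delta$. Also $\mathbb E\sum I_r\le B$.

Let $X_r$ be the change of $s_n$ caused by the trials of epoch $r$. If $|s_{\sigma_{r+1}}-k_r|>\delta k_r$, then $I_r$ or $|X_r|$ is at least $\delta k_r/2$, and so

$$
k_r\le\frac{2I_r}\delta+\frac{4X_r^2}{\delta^2k_r}.
$$

Orthogonality of martingale increments and $s_n\le2k_r$ give $\mathbb E\sum_rX_r^2/k_r\le2\,\mathbb E\sum_{\text{trials}}q_n/s_n\le8B$. Only the last epoch can have $|s_{\sigma_{r+1}}-k_r|\le\delta k_r$. In that case $k_r\le2s_\tau$, and $\mathbb Es_\tau\le s_0+\mathbb EI\le B$. □

**Lemma 4.8 (Number of Successes).** *For every $m$ there is $C$ such that, for $1\le d\le m$, every set process for a family with at most $m$ members and depth at most $d$ satisfies $\mathbb EJ\le C\ell^{d-1}B$.*

*Proof.* We use induction on $d$. Intersecting $S_n$ with the union of a connected component gives a set process for that component, in which the other trials are pauses. There are at most $m$ components, so we may assume that $\mathcal A$ is connected.

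Take $\delta=1/(8m^2)$. We have $J\le\sum_r(Y_r+J_r)$, and $d(\mathcal L_r)\le d-1$ by Lemmas 2.4 and 4.7. If $d=1$, there are no light sets and $J_r=0$. If $d\ge2$, the induction hypothesis bounds the conditional expectation of $J_r$ at time $\sigma_r$ by that of

$$
C\ell^{d-2}\big(2k_r+\ell(I_r+Y_r)\big).
$$

Sum over $r$ and apply part 3 of Lemma 4.7. □

*Proof of Theorem 4.1.* Let $K=M$. A process of trials starting in $\{i\}$ can be viewed as starting in $\emptyset$ with one insertion. Then $B=\ell$, and Lemmas 4.3 and 4.8 give $\operatorname{err}^+(\mathcal A)\le C\ell^d$.

For $\operatorname{err}^-$ we may assume that $\mathcal A$ is connected, since transfers in different components do not interact. As $-\phi_i=\phi(V\setminus\{i\})$, we consider a process of trials starting in $V\setminus\{i\}$.

The nonnegative martingale $|V|-s_n$ starts at $1$ and is at least $|F|$ after a failure of $F$. So the probability $p_F$ that $F$ ever fails is at most $1/|F|$. Let $N_F$ count the trials of $F$ that are not preceded by a failure of $F$. Each fails with conditional probability at least $1/|F|$, whence $\mathbb EN_F\le|F|p_F\le1$.

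Let $U$ be the union of the sets that have failed so far. Its final size has expectation at most $\sum_F|F|p_F\le m$. Split time into at most $m+1$ phases on which $U$ is constant. Trials with $F\not\subseteq U$ are counted by $\sum_FN_F$, and a failure of such a trial ends the phase. As in Lemma 4.7, we treat them as insertions. For $U\neq\emptyset$, the sequence $S_n\cap U$ is then a set process for $\{F\in\mathcal A:F\subseteq U\}$ with capacity $|U|$.

If $U\ne V$, this family has depth at most $d-1$ by Lemma 2.4. If $U=V$, there are no insertions. In both cases, Lemma 4.8 bounds the conditional expectation of its number of successes by $C\ell^{d-1}$ times the sum of $|U|$ and its expected number of insertions. Summing over the phases and adding $\sum_F\mathbb EN_F\le m$ gives $\mathbb EJ\le C'\ell^{d-1}$.

The last assertion follows from Theorem 3.1. □

## 5. The Leading Constant for a Given Number of Admissible Sets

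This section shows that the families $\mathcal S_m(n)$ of Section 3, for large $b$, are asymptotically the worst ones. Put $c_m:=1/(2^{m-1}m!)$, so that $c_1=1$ and $c_m=c_{m-1}/(2m)$.

**Theorem 5.1 (Asymptotically Exact Bound for SUR-SOS-VC).** *For every fixed $m\ge1$,*

$$
\operatorname{err}_m(M)=(1+o(1))\,\frac{(\ln M)^m}{2^{m-1}\,m!}\qquad(M\to\infty).
$$

The main term comes from epochs with exactly one heavy set, since otherwise the light family has at most $m-2$ members. In such an epoch, a seed at time $n$ causes at most about $c_{m-1}(\ln s_n)^{m-1}$ light successes on average. We therefore need a sharp weighted count of these seeds.

Let $m\ge2$, $|\mathcal A|\le m$, and $0<\theta\le\frac15$, and form epochs with $\delta:=\theta^2/(8m^2)$. The letter $C$ denotes constants that depend only on $m$ and $\theta$. Define

$$
w_i:=(1+\ln i)^{m-1},\qquad Z:=\sum w_{s_n},\qquad R:=\ell^{m-1}(\kappa+\mathbb EI),
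$$

where the sum runs over the seeds in epochs with exactly one heavy set. Note that $\ell^{m-2}B\le R$. For $1\le i\le a\le K$,

$$
\frac{w_a}a\le\ell^{m-2},\qquad 0\le w_a-w_i\le(m-1)\ell^{m-2}\ln\frac ai,\qquad\sum_{i=1}^a(w_a-w_i)\le(m-1)\ell^{m-2}a.\tag{5.1}
$$

These follow from $1+\ln a\le a$, the mean value theorem, and $a^a/a!\le e^a$, respectively. Since $(1+\ln y)^{m-1}/y$ is unimodal, comparison with its integral also gives $\sum_{i\le K}w_i/i\le\ell^m/m+\ell^{m-2}$.

**Lemma 5.2 (Weighted Number of Seeds).** *Every set process for $\mathcal A$ satisfies*

$$
(2-5\theta)\,\mathbb EZ\le\frac{\ell^m}m\,\mathbb EI+CR .
$$

*Proof.* Call a mode *private to $F$* if $F$ is the only member of $\mathcal A$ containing it. Let $x(S)$ be the largest number of modes of $S$ that are private to one and the same member. Define

$$
\chi_i(S):=\begin{cases}2&\text{if }i\le x(S),\\ \min\{2,|S|/i\}&\text{otherwise,}\end{cases}\qquad\Phi(S):=\sum_{i=1}^Kw_i\chi_i(S).
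$$

Then $\Phi\ge0$ and $\Phi(S_0)\le2\kappa\ell^{m-1}$. An insertion raises both $|S|$ and $x(S)$ by at most one. It therefore raises $\Phi$ by at most $\sum_iw_i/i+2w_K\le\ell^m/m+3\ell^{m-1}$.

Consider a trial $(F,j)$ at $S$. Write $s=|S|$, $q=|S\cap F|$, $y=s-q$, and $x=x(S)$. Let $D_i$ be the expected decrease of $\chi_i$, and $D:=\sum_iw_iD_i$.

For $i\le x$ we have $D_i\ge0$, since $\chi_i(S)=2$ is the largest possible value. A failure leaves $y$ modes, so

$$
D_i=\frac{2-y/i}{q+1}\qquad\text{for }y<i\le x.\tag{5.2}
$$

For $i>x(S\cup\{j\})$, the function $\chi_i$ equals $\min\{2,|\cdot|/i\}$ at $S$ and at both outcomes, and $D_i\ge0$ by Jensen's inequality. Hence all $D_i$ are nonnegative unless

$$
x(S\cup\{j\})=a:=x+1\quad\text{and}\quad s<2a.
$$

We call such a trial exceptional.

*Exceptional trials.* Here $j$ is private to $F$, and $S$ contains $x$ modes private to $F$. Thus $q\ge x$ and $s\le2q+1\le3q$. By Lemma 4.5, the expected number of exceptional trials is at most $12B$. The only possibly negative term is $D_a\ge s/a-2$. From (5.2), (5.1), and $a\le q+1$,

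$$
D\ge\frac1{q+1}\sum_{y<i\le x}w_i+w_a\Big(\frac sa-2\Big)\ge w_a\Big(\frac{x-y}{q+1}+\frac{q+y}a-2\Big)-(m-1)\ell^{m-2}.
$$

This also holds if $y>x$, when the sum is empty. The last bracket equals

$$
\Big(\frac a{q+1}+\frac{q+1}a-2\Big)+(y+1)\Big(\frac1a-\frac1{q+1}\Big)-\frac2a\ \ge\ -\frac2a .
$$

Hence $D\ge-(m+1)\ell^{m-2}$.

*Seeds counted by $Z$.* Here $F$ is the only heavy set. The mode $j$ also lies in a light set, so it is not private and the trial is not exceptional. All modes of $S\setminus U_r$ are private to $F$. Part 1 of Lemma 4.7 gives $y\le\theta^2s$ and $x\ge(1-\theta^2)s$.

Consequently, (5.2) yields $D_i\ge(2-\theta)/(s+1)$ for all integers $i$ with $\theta s<i\le(1-\theta)s$. There are at least $(1-2\theta)(s+1)-2$ of them. By (5.1),

$$
D\ge(2-\theta)(1-2\theta)w_s-C\ell^{m-2}\ge(2-5\theta)w_s-C\ell^{m-2}.
$$

The expected number of seeds is at most $CB$ by Lemma 4.7.

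All other trials have $D\ge0$. Summing the expected increments of $\Phi$ gives

$$
0\le\mathbb E\Phi(S_\tau)\le2\kappa\ell^{m-1}+\Big(\frac{\ell^m}m+3\ell^{m-1}\Big)\mathbb EI-(2-5\theta)\mathbb EZ+C\ell^{m-2}B.\qquad\square
$$

**Lemma 5.3 (Sharp Number of Successes).** *For every $m\ge1$ and $\varepsilon>0$ there is $C$ such that every set process for a family with at most $m$ members satisfies*

$$
\mathbb EJ\le(c_m+\varepsilon)\ell^m\,\mathbb EI+C\ell^{m-1}(\kappa+\mathbb EI).
$$

*Proof.* Let $m=1$, so that $q_n=s_n$. The function $\Psi_1(s):=s(1+H_K-H_s)$ has $\Psi_1(0)=0$, $\Psi_1(K)=K$, and increments $\Psi_1(s+1)-\Psi_1(s)=H_K-H_s\in[0,\ell]$. Its expected decrease in a trial is

$$
\Psi_1(s)-\frac s{s+1}\Psi_1(s+1)=\frac s{s+1},
$$

which is the probability of success. Hence $\mathbb EJ\le\kappa+\ell\,\mathbb EI$.

Now let $m\ge2$, and assume the claim for $m-1$ with $\varepsilon=\theta$. We bound the conditional expectation of $J_r$ at time $\sigma_r$, using the process from part 2 of Lemma 4.7. Every epoch has a heavy set, since $U_r\neq V$.

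If there are at least two heavy sets, then $\mathcal L_r$ is empty or has depth at most $m-2$. By Lemma 4.8, $J_r$ is bounded in conditional expectation by $C\ell^{m-2}(k_r+I_r+Y_r)$.

If there is exactly one heavy set, let $Y'_r\le Y_r$ count the seeds. By the induction hypothesis, $J_r$ is bounded in conditional expectation by

$$
(c_{m-1}+\theta)\,w_{K_r}(I_r+Y'_r)+C\ell^{m-2}(k_r+I_r+Y_r).
$$

Throughout the epoch $s_n\le K_r\le3s_n$, so $w_{K_r}\le w_{s_n}+C\ell^{m-2}$ by (5.1). Also $w_{K_r}\le\ell^{m-1}$.

We sum over the epochs and add the heavy trials. Lemmas 4.7 and 5.2 give

$$
\mathbb EJ\le(c_{m-1}+\theta)\,\mathbb EZ+CR\le\frac{c_{m-1}+\theta}{(2-5\theta)m}\,\ell^m\,\mathbb EI+CR .
$$

The coefficient tends to $c_m$ as $\theta\to0$. □

*Proof of Theorem 5.1.* Apply Lemmas 4.3 and 5.3 with $K=M$, $\kappa=0$, and $I=1$. Every family with at most $m$ members then satisfies $\operatorname{err}^+(\mathcal A)\le(c_m+\varepsilon)\ell^m+C\ell^{m-1}$. Theorem 4.1 gives $\operatorname{err}^-(\mathcal A)\le C\ell^{m-1}$. Since $\varepsilon$ is arbitrary, $\limsup_M\operatorname{err}_m(M)/(\ln M)^m\le c_m$.

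By part 2 of Theorem 3.1, the limit inferior is at least $\vartheta^{m-1}/m!$ for every $b$. Let $b\to\infty$. □

## 6. A Two-Level Rounding Scheme

A rounding scheme is *causal* if $j_n$ depends only on $\Delta_1,\dots,\Delta_n$ and $\alpha_1,\dots,\alpha_n$. In this section we show that the additional logarithms are not forced by causality.

Keeping a separate deviation vector for each admissible set, like the local greedy rule of [1] does for pairs, gives an error of order at most $m\ln M$ by (4.2). We remove the factor $m$ by using the separate vectors only to choose a class. The mode within that class is chosen by its true deviation.

**Definition 6.1 (Two-Level Sum-Up Rounding).** *Stage* $r$ begins with the interval on which the $r$-th distinct admissible set first appears. At its beginning, form the classes of the $r$ sets seen so far. For each such set $F$, initialize a vector $\psi^F:=0$ indexed by the classes contained in $F$. On interval $n$, with $F=\mathcal F_n$:

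1. Add $\Delta_n\alpha_n(Q)$ to $\psi^F_Q$ for every class $Q\subseteq F$.
2. Choose $Q^*$ maximizing $\psi^F_Q$, and subtract $\Delta_n$ from $\psi^F_{Q^*}$.
3. Put $\gamma_n:=\phi_{n-1}+\Delta_n\alpha_n$, choose $j_n\in\operatorname{argmax}_{i\in Q^*}\gamma_{n,i}$, and put $\phi_n:=\gamma_n-\Delta_n\mathbf 1^{j_n}$.

The scheme is causal. Like (SUR-SOS-VC), it always selects $j_n\in\mathcal F_n$.

**Theorem 6.2 (Logarithmic Bound for Two-Level Rounding).** *On any grid, if at most $m$ distinct admissible sets occur, the scheme of Definition 6.1 satisfies*

$$
\Big\|\int_0^t(\alpha-\omega)\Big\|_\infty\le(H_M-1+m^3)\,\bar\Delta\qquad\text{for all }t\in[0,T].
$$

*Proof.* Put $\beta_r:=\sum_{k=1}^rk^2\le r^3$ and $\rho(k):=k(H_M-H_k)$. Then

$$
k\big(\rho(k+1)+1\big)=(k+1)\rho(k).\tag{6.1}
$$

We show by induction on $r$ that, throughout stage $r$,

$$
\phi_i\ge-\beta_r\ \text{ for all }i,\qquad\phi(S)\le\rho(|S|)+\beta_r\ \text{ for all nonempty subsets $S$ of a class.}\tag{6.2}
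$$

Singletons $S$ then give the theorem. Each class of stage $r$ either lies in a class of stage $r-1$ or consists of modes that were never admissible before and have deviation zero. So the deviation $\phi^\circ$ at the beginning of stage $r$ satisfies (6.2) with $\beta_{r-1}$.

Each $\psi^F$ is the deviation of unrestricted sum-up rounding on at most $2^{r-1}$ classes. By (4.2), its entries lie in $[-1,r-1]$. For a class $Q$, it follows that

$$
e_Q:=\phi(Q)-\phi^\circ(Q)=\sum_{F\supseteq Q}\psi_Q^F\in[-r,\,r(r-1)].
$$

For $r=1$ there is one class, and $e_Q=0$.

An entry $\phi_j$ with $j\in Q$ decreases only when $j$ is selected. Immediately afterwards,

$$
\phi_i\le\phi_j+1\qquad\text{for all }i\in Q.\tag{6.3}
$$

Hence $\phi_j\ge\phi(Q)/|Q|-1\ge-\beta_{r-1}+\min\{e_Q,0\}-1\ge-\beta_r$.

For the second part of (6.2), put $u(S):=\phi(S)-e_Q=\phi^\circ(Q)-\phi(Q\setminus S)$ for nonempty $S\subseteq Q$. We prove by downward induction on $k=|S|$ that

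$$
u(S)\le\rho(k)+\beta_{r-1}+r\tag{6.4}
$$

throughout the stage. This holds at its beginning, and $u(Q)$ is constant. For $S\neq Q$, the value $u(S)$ increases only when a mode $j\in Q\setminus S$ is selected. Then (6.3) gives $(k+1)\phi(S)\le k(\phi(S\cup\{j\})+1)$, that is,

$$
(k+1)u(S)\le k\big(u(S\cup\{j\})+1\big)-e_Q .
$$

The induction hypothesis, (6.1), and $-e_Q\le r$ yield (6.4). Adding $e_Q\le r(r-1)$ proves (6.2). □

*Remark 6.3.* No deterministic causal scheme guarantees a constant below $H_M-1$, even if $\mathcal F_n=\Omega$ for all $n$. This is the classical lower bound, cf. [4]. On the $n$-th of $M-1$ unit intervals, distribute $\alpha_n$ uniformly over $M-n+1$ modes not yet selected, choosing these sets to be nested. Then mix in an arbitrarily small multiple of the uniform distribution on $\Omega$. Theorem 6.2 is therefore optimal up to the additive term $m^3$.

*Remark 6.4.* For $m=\lfloor\frac16\ln M\rfloor$, the two-level scheme has error $\mathcal O((\ln M)^3)$. The worst-case error of (SUR-SOS-VC) is then at least $\frac12M^{1/9}$ by Corollary 3.5.

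## 7. Examples

*A single interlock.* Consider $n_{\mathrm v}$ binary switches, so that $M=2^{n_{\mathrm v}}$, and the scalar constraint $0\le v_1\,g(x)$. Let $U$ be the set of the $M/2$ modes with $v_1=0$. A relaxed control that is positive on all permitted modes has its admissible sets in $\mathcal A=\{U,\Omega\}$.

Conversely, every piecewise constant relaxed control with these admissible sets is feasible for such a problem. Take a clock state $\dot x=1$, $x(0)=0$, and a smooth $g\le0$ that vanishes exactly on the closed intervals with $\mathcal F_n=\Omega$.

This family has depth two. Let $h_n$ denote $h(\mathcal A,o)$ when both classes have $n$ modes and $o\in U$. Lemmas 3.3 and 3.4 give $h_n\ge h_{n-1}+(H_n-1)/(4n)$. Together with Theorem 5.1, this yields

$$
\big(\tfrac18-o(1)\big)(\ln M)^2\le\operatorname{err}(\mathcal A)\le\big(\tfrac14+o(1)\big)(\ln M)^2 .
$$

One interlock thus changes the worst-case error of sum-up rounding from linear to quadratic in the number of switches. By (6.2), the two-level scheme keeps it at most $H_M+4$.

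*Equal numbers of sets, different depths.* Split $\Omega$ into $m\ge3$ groups $P_1,\dots,P_m$ of equal size, with $m$ fixed.

- If exactly one group is admissible at a time, the depth is $1$.
- If exactly one group is blocked at a time, any two admissible sets intersect and cover $\Omega$, so the depth is $2$.
- If the admissible sets are $P_1\cup\dots\cup P_k$ for $1\le k\le m$, as with a ladder of thresholds, the depth is $m$.

By Theorem 4.1, the worst-case errors have orders $\ln M$, $(\ln M)^2$, and $(\ln M)^m$, respectively.

## 8. Summary and Outlook

For every fixed number of admissible sets, we have determined the worst-case error of sum-up rounding with vanishing constraints, including its leading constant. For an individual family of boundedly many sets with polynomially large classes, the exponent of the logarithm is its depth. Choosing first a class and then a mode restores the unconstrained bound up to an additive term that depends only on the number of sets.

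These are worst-case statements for many modes. The instances of Section 3 depend on the grid, and we have not bounded the number of intervals they need. Three questions remain open: how long a grid must be to produce these errors, what the leading constant is for an individual family such as the single interlock, and how small the additive term in Theorem 6.2 can be made.
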